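\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Accelerated Multiobjective Optimization without Lipschitz Constants: The Cost of One Weighted Sum plus $\log\log m$ Oracle Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the oracle complexity of improving all $m$ objectives of a convex composite problem to approximate weak Pareto optimality when no smoothness constant is known. We propose an accelerated level method which, on a ball of radius $R$, uses $O(N+\log\log m)$ oracle calls. Its output is no worse than the starting point in any objective and minimizes some weighted sum up to $O(L(\lambda)R^2/N^2)$. Here $L(\lambda)$ is the Lipschitz constant of that weighted sum itself, which can be $m$ times smaller than every individual constant. Both terms in the complexity are necessary for deterministic methods. The method also adapts to unknown H\"older exponents. A backtracking variant needs no radius, and its linear rate is governed by the condition number of the weighted sums minimized at the limit. For nonsmooth objectives, we show that the additive $\log\log m$ must become a multiplicative factor of order at least $\log m$.
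\end{abstract}

\section{Introduction}

In many applications a decision $x_0$ is already in use, and the task is to improve it in several criteria at once until no common improvement remains. Neither the relative scales of the criteria nor their curvatures are usually known. We study this task for the composite problem
\begin{equation}\label{mop}
(MOP)\qquad \min_{x\in\R^n}F(x)=\big(f_1(x)+g_1(x),\dots,f_m(x)+g_m(x)\big)^T,
\end{equation}
where all $f_i,g_i:\R^n\to\R$ are convex and the $f_i$ are differentiable. We seek an approximately weakly Pareto optimal point $x$ with $F(x)\le F(x_0)$. This last requirement is what distinguishes descent methods \cite{FS} from weighted-sum scalarization. Without it, one could simply minimize $F_1$.

Let $L_i$ be the Lipschitz constant of $\nabla f_i$ and let $L_{\max}=\max_iL_i$. Tanabe, Fukuda and Yamashita \cite{TFY} extended Nesterov's acceleration and FISTA \cite{Nes83,BT} to \eqref{mop}. Given $L_{\max}$, their method keeps $F(x_k)\le F(x_0)$ and has the rate $O(L_{\max}/k^2)$. Huang, Chen and Tang \cite{HCT}, whose paper is our starting point, observed that the usual analysis of backtracking does not carry over, because the auxiliary quantity $\min_i[F_i(x_k)-F_i(z)]$ may be negative. They recovered the rate for unknown $L_{\max}$ with the non-monotone backtracking of \cite{SGB}. Luo, Tang and Yang \cite{LTY} also combine acceleration with backtracking, with rates in terms of $L_{\max}$.

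A common constant treats every objective as if it were the most curved one. Chen, Tang and Yang \cite{CTY} asked how the resulting gap between single-objective and multiobjective first-order methods can be closed. They divide each $F_i$ by a known $L_i$ and obtain accelerated rates. When each $f_i$ is $\mu_i$-strongly convex, their rate is governed by $\max_iL_i/\mu_i$. Objective-wise estimates of unknown constants \cite{CTY,Jiang} and unknown H\"older exponents \cite{MIY} have been analyzed for methods without acceleration.

A stronger benchmark is available. Every weakly Pareto optimal point minimizes a weighted sum $F_\lambda=\sum_i\lambda_iF_i$. Someone who knew a suitable $\lambda$ in advance would run FISTA on $F_\lambda$ and would pay only for the Lipschitz constant $L(\lambda)$ of $\sum_i\lambda_i\nabla f_i$. On the simplex,
\[
L(\lambda)\le\sum_i\lambda_iL_i\le L_{\max}.
\]
The first inequality can lose a factor $m$, and the second an arbitrary factor. We show that this benchmark can be reached without knowing $\lambda$ or any constant, and we determine the extra cost. Our contributions are the following.

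\begin{itemize}
\item We give a method that makes $O(N+\log\log m)$ oracle calls and returns $x$ with $F(x)\le F(x_0)$ and
\[
F_\lambda(x)-\min_{\|z-x_0\|\le R}F_\lambda(z)=O\big(L(\lambda)R^2/N^2\big)
\]
for some weight $\lambda$ (Theorem~\ref{main}). The hidden constants are absolute. In particular, they involve no initial guesses of the $L_i$, no ratios $L_i/L_j$ and no multiplier bounds. For H\"older gradients we obtain the optimal rates $N^{-(1+3\nu)/2}$, given only a positive lower bound on the exponents.

\item By backtracking on the iteration budget, we remove the need to know $R$ when the initial level set is bounded. The resulting descent method asymptotically needs $O(\sqrt\kappa+\log\log m)$ calls per digit of accuracy, where $\kappa$ is the condition number of the weighted sums minimized at its limit (Theorem~\ref{free}). No individual objective has to be strongly convex.

\item We prove that the deterministic complexity of reaching accuracy $\varepsilon L_i$ in objective $i$, with the $L_i$ unknown, is
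\[
\Theta\big(R/\sqrt\varepsilon+\log\log m\big)
\]
(Theorem~\ref{tight}). The second term is absent when the $L_i$ are known. For nonsmooth objectives, matching the weighted-sum rate costs a multiplicative factor $\Omega(\log m)$ (Theorem~\ref{nonsmooth}).
\end{itemize}

The closest ideas outside multiobjective optimization are these. The smoothness of a Lagrangian governs the methods of Zhang and Lan \cite{ZL} and Zoll and Grimmer \cite{ZG}. Those methods return approximately feasible points, and the constant is supplied or searched for. Our inner iteration starts from the accelerated level step of Lan \cite{Lan}, in the form used by Deng, Lan and Lin \cite{DLL}. The new ingredient is to subtract the observed \emph{vector} of linearization errors from all later levels. The weights first grow and then decrease, as in a time-reversed accelerated method \cite{KF}, so that later steps cancel the earlier errors. The resulting Lyapunov inequality is vector-valued, and the sign difficulty of \cite{HCT} does not arise.

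Section~\ref{prel} fixes the notation. Section~\ref{method} describes the method and Section~\ref{rate} proves its rates. Section~\ref{lower} contains the lower bounds, and Section~\ref{concl} concludes.

\section{Preliminary Results}\label{prel}

Inequalities between vectors, strict or not, are componentwise. The standard simplex is $\Delta^m$, the unit vectors are $e_i$, and $x^{(i)}$ is the $i$th coordinate of $x$. For $\lambda\in\R^m_+$ we put $F_\lambda=\ip\lambda F$ and $f_\lambda=\ip\lambda f$. We write
\[
\vartheta_m=\log_2\log_2(m+3),\qquad u_0(x)=\sup_{z\in\R^n}\min_i\,[F_i(x)-F_i(z)].
\]
The merit function $u_0$ is the one used in \cite{TFY,HCT}. It vanishes exactly at the weakly Pareto optimal points.

An \emph{oracle call} at $y$ returns $f_i(y)$ and $\nabla f_i(y)$ for all $i$. The $g_i$ are known, and convex subproblems built from them and from past answers are solved exactly. Define
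\[
\ell(x;y)=f(y)+Jf(y)(x-y)+g(x),\qquad B(x,y)=F(x)-\ell(x;y)\in\R^m_+ .
\]
Each component of $\ell(\cdot\,;y)$ is convex, and $\ell(y;y)=F(y)$.

Let $X$ be a closed convex set with $x_0\in X\subseteq\{x:\|x-x_0\|\le R\}$. For $\nu\in(0,1]$, let $M_\nu(\lambda)\in[0,\infty]$ be the least constant such that
\[
\|\nabla f_\lambda(x)-\nabla f_\lambda(y)\|\le M_\nu(\lambda)\|x-y\|^\nu\qquad(x,y\in X).
\]
Thus $M_1(\lambda)\le L(\lambda)$. The descent lemma for $f_\lambda$ reads
\begin{equation}\label{descent}
\ip\lambda{B(x,y)}\le\frac{M_\nu(\lambda)}{1+\nu}\|x-y\|^{1+\nu}\qquad(x,y\in X).
\end{equation}

Fix $\alpha\in(0,1]$, the smallest exponent to which the method should adapt. For Lipschitz gradients one takes $\alpha=1$. The symbol $C_\alpha$ denotes constants that depend only on $\alpha$. For real $N\ge1$, set
\[
\psi_N(\lambda)=\inf_{\alpha\le\nu\le1}\frac{M_\nu(\lambda)R^{1+\nu}}{N^{(1+3\nu)/2}},\qquad
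\E_N=\{w\in\R^m_+:\ip\lambda w\le\psi_N(\lambda)\text{ for all }\lambda\in\R^m_+\}.
\]
For each $\nu$, the quotient is the optimal single-objective rate \cite{NY,Lan}. The set $\E_N$ appears only in the analysis.

\begin{lemma}\label{E}
The set $\E_N$ is convex and contains $0$. Moreover:

(i) $\E_N\subseteq\E_q\subseteq(N/q)^2\E_N$ for $1\le q\le N$;

(ii) if $x,y\in X$ and $\|x-y\|\le2\gamma R$ with $0<\gamma\le1$, then $B(x,y)\in2\gamma^{1+\alpha}\E_1$.
\end{lemma}

\begin{proof}
The first sentence is clear. Part (i) holds because $0<(1+3\nu)/2\le2$. Part (ii) follows from \eqref{descent} and $2^\nu\le1+\nu$.
\end{proof}

We call $b\in\R^m$ a \emph{floor} if no $z\in X$ satisfies $F(z)<b$. Every vector below a floor is a floor, and so is every limit of floors.

\begin{lemma}\label{sep}
If $b$ is a floor, then $\ip\lambda b\le\min_XF_\lambda$ for some $\lambda\in\Delta^m$.
\end{lemma}

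\begin{proof}
The convex sets $F(X)+\R^m_+$ and $\{v:v<b\}$ are disjoint. A separating hyperplane has a nonzero nonnegative normal, which we normalize.
\end{proof}

\section{An accelerated level method for multiobjective optimization}\label{method}

The method uses two subroutines. The first tests whether a level $c\in\R^m$ can be reached. The second reduces a small excess over a level to a much smaller one.

Given $q\ge1$ and $\eta\in(0,1/2]$, let $A_0=0$ and write
\[
a_t=A_t-A_{t-1},\qquad h_t=1-A_t+\eta .
\]
As long as $A_{t-1}<1$, let $A_t$ be the largest number in $(A_{t-1},1]$ such that
\begin{equation}\label{weights}
a_t\le q^{-1}\sqrt{A_t}\;h_t^{1/(1+\alpha)} .
\end{equation}
Numbers slightly above $A_{t-1}$ satisfy \eqref{weights}, so $A_t$ exists. Let $T$ be the first index with $A_T=1$. Lemma~\ref{length} shows that it is finite.

\begin{algo}[$\mathrm{Test}(c,q,\eta)$]
Set $v_0=\bar v_0=x_0$ and $E_0=0\in\R^m$. For $t=1,\dots,T$:
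\begin{enumerate}
\item Put $y_t=(A_{t-1}\bar v_{t-1}+a_tv_{t-1})/A_t$ and $H_t=\{v\in X:\ell(v;y_t)\le c-E_{t-1}\}$.
\item If $H_t=\emptyset$, return \emph{failure} with $E=E_{t-1}$. Otherwise let $v_t$ be the projection of $v_{t-1}$ onto $H_t$.
\item If $\sum_{j\le t}\|v_j-v_{j-1}\|^2>R^2$, return \emph{failure} with $E=E_{t-1}$.
\item Put $\bar v_t=(A_{t-1}\bar v_{t-1}+a_tv_t)/A_t$ and $E_t=E_{t-1}+(A_t/h_t)B(\bar v_t,y_t)$.
\end{enumerate}
If the loop is completed, return \emph{success} with $\bar v=\bar v_T$ and $E=E_T$.
\end{algo}

The second subroutine refers to a point $p\in X$, which the main algorithm fixes at its start. A \emph{state} is a tuple $(x,c,P,d)\in X\times\R^m\times\R^m_+\times\R^m_+$ such that
\begin{equation}\label{state}
c\le F(p),\qquad F(x)\le c+P,\qquad c-d\ \text{is a floor}.
\end{equation}
Thus $P$ bounds the excess of $F(x)$ over the level $c$, and $d$ bounds how far this level could still be lowered.

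\begin{algo}[$\mathrm{Repair}(\gamma_1,\bar\gamma)$]
Start from the current state $(x,c,P,d)$, with $\gamma=\gamma_1$.
\begin{enumerate}
\item Put $c_\tau=(1-\tau)c+\tau F(p)$ and solve
\begin{equation}\label{sub}
\min\{\tau\in[0,1]:\ \ell(v;x)\le c_\tau-P/\gamma\ \text{ for some }v\in X\}.
\end{equation}
\item If \eqref{sub} is infeasible, replace the state by $(p,F(p),0,P/\gamma)$. Otherwise take a solution $(\tau,v)$ and put $x'=(1-\gamma)x+\gamma v$. Replace the state by $(x',c_\tau,B(x',x),d')$, where $d'=d$ if $\tau=0$ and $d'=P/\gamma$ if $\tau>0$.
\item If $\gamma\le\bar\gamma$, stop. Otherwise set $\gamma\leftarrow\gamma^{1+\alpha/2}$ and go to Step 1.
\end{enumerate}
\end{algo}

We can now state the main algorithm. Its Step 1 reserves a small improvement in every objective, which will absorb the final excess.

\begin{algo}\label{alg}
The input is $x_0,X,R,\alpha$ and $N\ge1$. Put
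\[
s=(4mN^2)^{-1/\alpha},\qquad\gamma_*=(2N)^{-4/\alpha},\qquad\eta=\gamma_*/N^2,\qquad J=\lceil2\log_2N\rceil .
\]
\begin{enumerate}
\item For each $i$, let $p_i$ minimize $\ell_i(\cdot\,;x_0)$ over $\{z\in X:\ell(z;x_0)\le F(x_0)\}$. Put $p=(1-s)x_0+\frac sm\sum_ip_i$.
\item Let $v$ minimize $\ell_1(\cdot\,;p)$ over $\{z\in X:\ell(z;p)\le F(p)\}$. Set $(x,c,P,d)=(v,\ell(v;p),B(v,p),0)$ and run $\mathrm{Repair}(1/2,\eta)$.
\item For $j=1,\dots,J$, run $\mathrm{Test}(c-d/2,q_j,\eta)$ with $q_j=2^{-(J-j)/4}N$. After a success, replace the state by $(\bar v,c-d/2,\eta E,d/2)$. After a failure, replace only $d$, by $d/2+E$.
\item Run $\mathrm{Repair}(\gamma_*,s)$.
\item If $F(x)\le F(x_0)$, return $x$ and $w=P+d$. Otherwise return $x_0$ and $w=\frac ms\big(B(p,x_0)+P\big)$.
\end{enumerate}
\end{algo}

Values of different objectives are never added or compared. If ties in the subproblems are broken by distance to $x_0$, multiplying each $F_i$ by its own positive constant therefore leaves all iterates unchanged.

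We close this section with a bound on the length of the weight sequence.

\begin{lemma}\label{length}
With $\sigma=\alpha/(1+\alpha)$, we have $T\le3q+9q/\sigma+2+\log_{1+\alpha}\log_2(1/\eta)$.
\end{lemma}

\begin{proof}
If $A_t<1$, then equality holds in \eqref{weights} by maximality. When $A_t\le1/2$, this gives $a_t\ge\sqrt{A_t}/(2q)$, and so $\sqrt{A_t}-\sqrt{A_{t-1}}\ge1/(4q)$. There are at most $3q$ such indices $t\ge1$.

The sequence $\zeta_t=2qh_t^\sigma$ is decreasing and lies in $[\eta,3q]$. When $1/2<A_t<1$, we have $h_{t-1}-h_t=a_t\ge h_t/\zeta_t$, and hence
\[
\zeta_{t-1}\ge\zeta_t(1+1/\zeta_t)^\sigma .
\]
If $\zeta_t\ge1/2$, then $\zeta_{t-1}-\zeta_t\ge\sigma\zeta_t\ln(1+1/\zeta_t)\ge\sigma/3$. This happens at most $9q/\sigma$ times. If $\zeta_t<1/2$, we use $\zeta_{t-1}\ge\zeta_t^{1-\sigma}$, that is, $\zeta_t\le\zeta_{t-1}^{1+\alpha}$. Since $\zeta_t\ge\eta$, this happens at most $1+\log_{1+\alpha}\log_2(1/\eta)$ times. Adding the index $T$ completes the count.
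\end{proof}

\section{Convergence Rate}\label{rate}

We first establish the properties of the two subroutines.

\begin{proposition}\label{test}
The vector returned by $\mathrm{Test}(c,q,\eta)$ satisfies $E\in2(1+T/q)\E_q$. After a failure, $c-E$ is a floor. After a success, $F(\bar v)\le c+\eta E$.
\end{proposition}

\begin{proof}
We have $\bar v_t-y_t=(a_t/A_t)(v_t-v_{t-1})$. For $\nu\in[\alpha,1]$, \eqref{weights} gives
\[
\frac{A_t}{h_t}\Big(\frac{a_t}{A_t}\Big)^{1+\nu}\le q^{-1-\nu}A_t^{(1-\nu)/2}h_t^{(\nu-\alpha)/(1+\alpha)}\le2q^{-1-\nu}.
\]
The iterations that contribute to $E$ satisfy $\sum_t\|v_t-v_{t-1}\|^2\le R^2$. By \eqref{descent} and H\"older's inequality, for every $\lambda\ge0$,
\[
\ip\lambda E\le2M_\nu(\lambda)q^{-1-\nu}T^{(1-\nu)/2}R^{1+\nu}
=2\Big(\frac Tq\Big)^{(1-\nu)/2}\frac{M_\nu(\lambda)R^{1+\nu}}{q^{(1+3\nu)/2}} .
\]
This proves the first claim.

Suppose that the test fails at iteration $t$ and that some $z\in X$ has $F(z)\le c-E_{t-1}$. Since $\ell\le F$ and $E_j$ is nondecreasing, $z$ lies in $H_1,\dots,H_t$. Hence $H_t\ne\emptyset$, and the projection inequality yields
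\[
\sum_{j\le t}\|v_j-v_{j-1}\|^2\le\sum_{j\le t}\big(\|v_{j-1}-z\|^2-\|v_j-z\|^2\big)\le R^2 .
\]
This contradicts the failure, so $c-E$ is a floor.

In a completed iteration, convexity of $\ell(\cdot\,;y_t)$ gives
\begin{align*}
A_tF(\bar v_t)&=A_t\ell(\bar v_t;y_t)+A_tB(\bar v_t,y_t)\\
&\le A_{t-1}F(\bar v_{t-1})+a_t(c-E_{t-1})+h_t(E_t-E_{t-1}).
\end{align*}
Because $a_t+h_t=h_{t-1}$, this is the vector inequality
\[
A_t\big(F(\bar v_t)-c\big)-h_tE_t\le A_{t-1}\big(F(\bar v_{t-1})-c\big)-h_{t-1}E_{t-1}.
\]
The right side vanishes for $t=1$. Since $A_T=1$ and $h_T=\eta$, the last claim follows.
\end{proof}

\begin{proposition}\label{repair}
Let $\gamma_1,\bar\gamma\in(0,1/2]$. In at most $2+\log_{1+\alpha/2}\log_2(1/\bar\gamma)$ iterations, $\mathrm{Repair}(\gamma_1,\bar\gamma)$ turns a state $(x,c,P,d)$ into a state $(\hat x,\hat c,\hat P,\hat d)$ with
\[
\hat P\in2\bar\gamma^{1+\alpha}\E_1,\qquad \hat d\in\{d,\;P/\gamma_1\}\cup2\gamma_1^{\alpha/2}\E_1 .
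\]
\end{proposition}

\begin{proof}
We first check that one iteration preserves \eqref{state}. If \eqref{sub} is infeasible, then $F(p)-P/\gamma$ is a floor because $\ell\le F$, and the new tuple is a state. Otherwise $c\le c_\tau\le F(p)$, and
\[
\ell(x';x)\le(1-\gamma)(c+P)+\gamma(c_\tau-P/\gamma)\le c_\tau .
\]
Hence $F(x')\le c_\tau+B(x',x)$. If $\tau=0$, the floor $c-d$ is unchanged. If $\tau>0$, then $c_{\tau'}-P/\gamma$ is a floor for every $\tau'\in[0,\tau)$, by minimality of $\tau$. Its limit $c_\tau-P/\gamma$ is therefore a floor.

By Lemma~\ref{E}(ii), an iteration with parameter $\gamma$ leaves an excess in $2\gamma^{1+\alpha}\E_1$. The next iteration divides this excess by $\gamma^{1+\alpha/2}$, which gives a vector in $2\gamma^{\alpha/2}\E_1\subseteq2\gamma_1^{\alpha/2}\E_1$. This proves both inclusions. The parameter of iteration $t$ is at most $2^{-(1+\alpha/2)^{t-1}}$, which gives the count.
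\end{proof}

\begin{theorem}\label{main}
Algorithm~\ref{alg} makes at most $C_\alpha(N+\vartheta_m)$ oracle calls. It returns $x\in X$ and $w\in C_\alpha\E_N$ such that $F(x)\le F(x_0)$ and $F(x)-w$ is a floor. Consequently:

(i) there is $\lambda\in\Delta^m$ such that, for all $\nu\in[\alpha,1]$,
\[
F_\lambda(x)-\min_XF_\lambda\le C_\alpha\frac{M_\nu(\lambda)R^{1+\nu}}{N^{(1+3\nu)/2}};
\]

(ii) for every $z\in X$ there is an index $i$ with $F_i(x)-F_i(z)\le C_\alpha\psi_N(e_i)$.
\end{theorem}

\begin{proof}
\emph{Cost.} Each iteration of either subroutine uses at most two calls. We have $q_j\ge\sqrt N$ and $\log_2\log_2(1/\eta)\le C_\alpha\sqrt N$. By Lemma~\ref{length}, the $j$th test therefore has $T\le C_\alpha q_j$, and $\sum_jq_j=O(N)$. By Proposition~\ref{repair}, the two repairs take at most $C_\alpha(N+\vartheta_m)$ iterations.

\emph{Step 2.} The vector $\ell(v;p)$ is a floor. Indeed, $z\in X$ with $F(z)<\ell(v;p)$ would satisfy $\ell(z;p)<\ell(v;p)\le F(p)$, contrary to the choice of $v$. So the initial tuple is a state, with $P\in2\E_1$ and $d=0$. After the first repair, $P\in2\eta\E_1$ and $d\in4\E_1$.

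\emph{Step 3.} By Proposition~\ref{test}, both updates preserve \eqref{state}, and the $j$th test returns $E\in C_\alpha\E_{q_j}$. Thus $P\in C_\alpha\eta\E_1$ throughout this step. Each update halves $d$ and adds either $0$ or $E$. By Lemma~\ref{E}, at the end of the step
\[
d\in2^{-J}\,4\E_1+\sum_{j=1}^J2^{-(J-j)}C_\alpha\E_{q_j}
\subseteq\Big(4+C_\alpha\sum_{j=1}^J2^{-(J-j)/2}\Big)\E_N\subseteq C_\alpha\E_N .
\]

\emph{Step 4.} On entry, $P/\gamma_*\in C_\alpha N^{-2}\E_1\subseteq C_\alpha\E_N$. Also $2\gamma_*^{\alpha/2}\E_1\subseteq\E_N$. By Proposition~\ref{repair}, the final state satisfies
\[
d\in C_\alpha\E_N,\qquad P\in2s^{1+\alpha}\E_1\subseteq\E_N .
\]

\emph{Step 5.} If $F(x)\le F(x_0)$, then $w=P+d\in C_\alpha\E_N$, and $F(x)-w\le c-d$ is a floor.

Otherwise $F_i(x)>F_i(x_0)$ for some $i$, and the output is $x_0$. Lemma~\ref{E}(ii) gives $B(p,x_0)\in2s^{1+\alpha}\E_1$, so
\[
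w\in4ms^\alpha\E_1=N^{-2}\E_1\subseteq\E_N .
\]
Put $b_i=F_i(x_0)-\ell_i(p_i;x_0)$. Every $p_j$ satisfies $\ell_i(p_j;x_0)\le F_i(x_0)$, so convexity gives $\ell_i(p;x_0)\le F_i(x_0)-sb_i/m$. Therefore
\[
F_i(x_0)<F_i(x)\le F_i(p)+P_i\le F_i(x_0)+\frac sm(w_i-b_i),
\]
which means $w_i>b_i$. A point $z\in X$ with $F(z)<F(x_0)-w$ would be feasible in the problem defining $p_i$, and it would satisfy $\ell_i(z;x_0)<F_i(x_0)-b_i=\ell_i(p_i;x_0)$. This is impossible, so $F(x_0)-w$ is a floor.

Part (i) now follows from Lemma~\ref{sep} and $\ip\lambda w\le C_\alpha\psi_N(\lambda)$. Part (ii) follows from $w_i\le C_\alpha\psi_N(e_i)$.
\end{proof}

In (ii), each objective is measured by the optimal rate for its own exponent and constant. Suppose further that every $z$ with $F(z)\le F(x_0)$ admits $z'\in X$ with $F(z')\le F(z)$. The standing assumption of \cite{TFY,HCT} provides a ball with this property. Then (i) gives
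\[
u_0(x)\le C_1\,L(\lambda)R^2/N^2\qquad(\alpha=1),
\]
with $L(\lambda)$ in the place of $L_{\max}$.

We next remove the input $R$, under the following assumption.

\begin{assumption}\label{ass}
Each $\nabla f_i$ is Lipschitz continuous on $\R^n$, and the level set $S=\{z:F(z)\le F(x_0)\}$ has diameter $D\in(0,\infty)$.
\end{assumption}

Let $\mathcal A(x,r,N)$ denote Algorithm~\ref{alg} with $\alpha=1$, started at $x$ on the ball of radius $r$ around $x$. We multiply its budget $N$ by an absolute constant, so that Theorem~\ref{main}(i) holds with right side $L(\lambda)r^2/N^2$. A run is \emph{accepted} if its output lies within distance $r/2$ of $x$. Searching over balls in order to globalize a level method is a known device for one objective \cite{CLOZ,JTZ}. We combine it with the decrease-then-increase rule of \cite{SGB,HCT}, applied to $N$.

\begin{algo}\label{outer}
The input is $x_0$ and any $r_0>0$.
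\begin{enumerate}
\item Run $\mathcal A(x_0,r,1)$ for $r=r_0,2r_0,4r_0,\dots$ until a run is accepted. Let $x_1$ be its output, and put $\delta_1=r$ and $N_1=1$.
\item For $k=1,2,\dots$, put $\delta_{k+1}=\delta_k/2$. Starting from $N=\max\{1,N_k/2\}$, double $N$ until $\mathcal A(x_k,\delta_{k+1}N^2,N)$ is accepted. Let $x_{k+1}$ be its output, and put $N_{k+1}=N$.
\end{enumerate}
\end{algo}

Let $\mu(\lambda)\ge0$ be the largest strong convexity modulus of $F_\lambda$.

\begin{theorem}\label{free}
Under Assumption~\ref{ass}, Algorithm~\ref{outer} satisfies $F(x_{k+1})\le F(x_k)$ for all $k$, and the following statements hold with absolute hidden constants.

(i) Let $0<\varepsilon\le D^2$. Within
\[
O\Big(\frac D{\sqrt\varepsilon}+\vartheta_m\Big(1+\log\frac{D^2}\varepsilon+\Big|\log\frac D{r_0}\Big|\Big)\Big)
\]
oracle calls, it produces an iterate with $u_0(x_k)\le F_\lambda(x_k)-\min_SF_\lambda\le L(\lambda)\varepsilon$ for some $\lambda\in\Delta^m$.

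(ii) Every accumulation point $x^*$ is weakly Pareto optimal. Let $\Lambda^*$ be the set of $\lambda\in\Delta^m$ for which $x^*$ minimizes $F_\lambda$. Suppose that $\mu(\lambda)>0$ and $L(\lambda)\le\kappa\mu(\lambda)$ on $\Lambda^*$, where $\kappa\ge1$. Then $x_k\to x^*$, and for $0<\varepsilon<1$ the accuracy $\|x_k-x^*\|\le\varepsilon$ is reached within
\[
O\big((\sqrt\kappa+\vartheta_m)\log(1/\varepsilon)\big)+K_0
\]
calls, where $K_0$ does not depend on $\varepsilon$.
\end{theorem}

\begin{proof}
Monotonicity follows from Theorem~\ref{main}. Put
\[
r_k=\delta_kN_k^2\quad(k\ge1),\qquad\rho_k=\max\{\|z-x_k\|:F(z)\le F(x_k)\}\le D .
\]
A run from $x_k$ with radius at least $2\rho_k$ is always accepted. Hence $r_0\le\delta_1\le\max\{r_0,4D\}$ and
\begin{equation}\label{Nk}
N_{k+1}\le\max\big\{1,\;N_k/2,\;4\sqrt{\rho_k/\delta_k}\big\}.
\end{equation}
Computing $x_{j+1}$ takes at most $2+\log_2(N_{j+1}/N_j)$ runs, whose budgets add up to at most $2N_{j+1}$. So the number of calls needed to produce $x_k$ is
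\begin{equation}\label{cost}
O\Big(\sum_{j\le k}N_j+\vartheta_m\big(k+\log N_k+|\log(D/r_0)|\big)\Big).
\end{equation}

Let $\lambda_k$ be the weight that Theorem~\ref{main}(i) provides for the run producing $x_k$. The ball of that run contains every $z$ with $\|z-x_k\|\le r_k/2$. For these $z$ we have $F_{\lambda_k}(x_k)-F_{\lambda_k}(z)\le L(\lambda_k)\delta_kr_k$. By convexity along rays from $x_k$,
\begin{equation}\label{slope}
F_{\lambda_k}(x_k)-F_{\lambda_k}(z)\le L(\lambda_k)\,\delta_k\max\{r_k,\,2\|z-x_k\|\}\qquad(z\in\R^n).
\end{equation}
Induction in \eqref{Nk} gives $N_k\le\max\{1,\sqrt{8D/\delta_k}\}$, and so $r_k\le\max\{\delta_k,8D\}$.

(i) Take the first $k$ with $\delta_k\le\varepsilon/(8D)$. For $z\in S$, the right side of \eqref{slope} is at most $L(\lambda_k)\varepsilon$. The supremum defining $u_0(x_k)$ may be restricted to $S$, which gives the two inequalities. Moreover, $k=O(1+\log(D^2/\varepsilon)+|\log(D/r_0)|)$. If $k>1$, then $\delta_k>\varepsilon/(16D)$. In all cases $N_k=O(D/\sqrt\varepsilon)$ and $\sum_{j\le k}N_j=O(k+D/\sqrt\varepsilon)$. The count follows from \eqref{cost}.

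(ii) By monotonicity, $F(x_k)$ decreases to $F(x^*)$. The function $L$ is continuous, being the restriction of a seminorm. Passing to the limit in \eqref{slope} shows that every accumulation point of $\{\lambda_k\}$ lies in $\Lambda^*$. In particular $\Lambda^*\ne\emptyset$, so $x^*$ is weakly Pareto optimal.

Suppose that $\lambda_k\to\lambda$ along a subsequence, and let $0<t<1$. Then eventually $\lambda_k\ge t\lambda$, and hence $\mu(\lambda_k)\ge t\mu(\lambda)$. By compactness of $\Delta^m$, it follows that $\mu(\lambda_k)>0$ and $L(\lambda_k)\le2\kappa\mu(\lambda_k)$ for all large $k$.

For such $k$, choose $z$ attaining $\rho_k$. Strong convexity, together with \eqref{slope} at the midpoint of $x_k$ and $z$, gives
\[
\tfrac18\mu(\lambda_k)\rho_k^2\le L(\lambda_k)\delta_k\max\{r_k,\rho_k\}.
\]
Therefore $\rho_k\le\delta_k\max\{16\kappa,4\sqrt\kappa N_k\}$. Inserting this into \eqref{Nk}, we obtain
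\[
N_{k+1}\le\max\{N_k/2,\;16\sqrt\kappa,\;8\kappa^{1/4}\sqrt{N_k}\}\le\max\{N_k/2,\;128\sqrt\kappa\}.
\]
So for all large $k$ we have $N_k\le128\sqrt\kappa$ and $\|x_k-x^*\|\le\rho_k\le512\kappa\delta_12^{1-k}$. The count again follows from \eqref{cost}.
\end{proof}

If each $F_i$ is $\mu_i$-strongly convex, then $\kappa=\max\{1,\max_iL_i/\mu_i\}$ is admissible. We thus recover the order of the accelerated rate of \cite{CTY}, up to the term $\vartheta_m$, without knowing any $L_i$ or $\mu_i$. The best $\kappa$ can be much smaller.

\begin{example}
Let $n=m\ge2$, $g=0$, $0<\|x_0\|\le1$ and
\[
f_i(x)=\tfrac12(x^{(i)})^2+3\Big(x^{(i)}-\frac1m\sum_jx^{(j)}\Big).
\]
No objective is strongly convex, and $L_i=1$ for all $i$. Since $\sum_if_i=\frac12\|x\|^2$, the level set lies in the unit ball. If a point $x$ of this ball minimizes $f_\lambda$ with $\lambda\in\Delta^m$, then $\lambda_i=3/(m(3+x^{(i)}))$. Hence $L(\lambda)=\max_i\lambda_i\le3/(2m)$ and $\mu(\lambda)=\min_i\lambda_i\ge3/(4m)$. Thus $\kappa=2$ is admissible, whereas $\sum_i\lambda_iL_i/\mu(\lambda)\ge m$.
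\end{example}

\section{Lower Bounds}\label{lower}

In this section $X$ is the ball of radius $R$ around $x_0=0$. Methods are deterministic and must return a point of $X$, but they may query any point of $\R^n$. We call $x\in X$ an \emph{$\varepsilon$-solution} if $F(x)\le F(x_0)$ and every $z\in X$ admits an index $i$ with
\[
F_i(x)-F_i(z)\le\varepsilon L_i .
\]
This accuracy requirement is weaker than $F_\lambda(x)-\min_XF_\lambda\le\varepsilon L(\lambda)$ for some $\lambda\in\Delta^m$. When the $L_i>0$ are known, the method of \cite{TFY} applied to the objectives $F_i/L_i$ on $X$, as in \cite{CTY}, finds an $\varepsilon$-solution in $O(R/\sqrt\varepsilon)$ calls for $0<\varepsilon\le R^2$ and every $m$.

The next proof uses a resisting oracle in the sense of \cite{NY}. It reveals, one link per call, a chain of inequalities in which each coordinate must exceed a multiple of the square of the preceding one.

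\begin{proposition}\label{loglog}
Let $K\ge1$ be an integer and $n=m\ge(10^4K)^{2^K+1}$. For every method that makes fewer than $K$ oracle calls, there are strongly convex quadratics $f_1,\dots,f_m$, with $g=0$, for which its output is not an $R^2$-solution.
\end{proposition}

\begin{proof}
By scaling, let $R=1$. We may assume that the method queries $y_1,\dots,y_{K-1}$ and returns $x=y_K$. Put
\[
\beta=\frac1{6\sqrt K},\qquad b=\frac\beta{16},\qquad\delta=\frac1{16\sqrt m},\qquad\theta=\sqrt{2K/m}.
\]
The assumption on $m$ gives $2\theta\le b^{2^K}$.

When $y_t$ is announced, let $\Pi_t$ be the orthogonal projector onto $\operatorname{span}\{y_1,\dots,y_t\}$. We have $\sum_i\|\Pi_te_i\|^2\le K$, and at least $m/2$ indices are still unused. So we can choose a new index $i_t$ with $\|\Pi_te_{i_t}\|\le\theta$. Put $w_t=e_{i_t}-\Pi_te_{i_t}$. Define $f_i(z)=-z^{(i)}+\delta\|z\|^2+\varphi_i(z)$, where
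\[
\varphi_{i_1}(z)=\frac\beta2\|z\|^2,\qquad\varphi_{i_t}(z)=\frac\beta2\ip{w_{t-1}}z^2\quad(2\le t\le K),
\]
and $\varphi_i=0$ for all other $i$. For $j>t$, both $\varphi_{i_j}$ and its gradient vanish at $y_t$. Hence the answer at $y_t$ does not depend on later choices, and the construction is consistent.

Suppose that $F(x)\le F(0)=0$, so that $x^{(i)}\ge\varphi_i(x)$ for all $i$. We claim that $\|x\|<1/2$. Assume otherwise, and put $\xi_t=x^{(i_t)}/\|x\|$. Then $\xi_1\ge\beta/4\ge b$. If $\xi_{t-1}\ge2\theta$, then
\[
\ip{w_{t-1}}x\ge(\xi_{t-1}-\theta)\|x\|\ge\tfrac12\xi_{t-1}\|x\|,\qquad\text{and so}\qquad\xi_t\ge b\,\xi_{t-1}^2 .
\]
By induction, $\xi_t\ge b^{2^t-1}>2\theta$ for all $t\le K$. But $x=\Pi_Kx$ gives $\xi_K\le\theta$. This contradiction proves the claim.

The point
\[
z=x+\frac1{4\sqrt m}\sum_{i=1}^me_i+\frac1{4\sqrt K}\sum_{t=1}^Ke_{i_t}
\]
therefore lies in $X$. For a chosen index $i$ we have $L_i\le2\delta+\beta$ and $\varphi_i(z)\le\beta/2$, so
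\[
f_i(z)-f_i(x)+L_i\le-\frac1{4\sqrt m}-\frac1{4\sqrt K}+3\delta+\frac{3\beta}2<0 .
\]
For any other index, the left side is at most $-1/(4\sqrt m)+3\delta<0$. Thus $x$ is not a $1$-solution.
\end{proof}

\begin{theorem}\label{tight}
Let $0<\varepsilon\le R^2$. Let $Q\ge1$ be the least number of oracle calls with which a deterministic method, not given the $L_i$, finds an $\varepsilon$-solution of every problem \eqref{mop} with $m$ objectives and Lipschitz gradients, in every dimension. Then, with absolute constants,
\[
Q=\Theta\big(R/\sqrt\varepsilon+\vartheta_m\big).
\]
The same holds if the accuracy requirement is strengthened to $F_\lambda(x)-\min_XF_\lambda\le\varepsilon L(\lambda)$ for some $\lambda\in\Delta^m$.
\end{theorem}

\begin{proof}
Theorem~\ref{main} with $\alpha=1$ gives the upper bound for the stronger requirement. Proposition~\ref{loglog} with $K=Q+1$ forces $m<(10^4K)^{2^K+1}$, so $Q=\Omega(\vartheta_m)$.

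For the other term we use the classical bound \cite{NY,Drori}. For every deterministic method with $Q$ calls there is, in sufficiently large dimension, a convex $f$ with $1$-Lipschitz gradient and a minimizer in $X$ such that the output satisfies $f(x)-\min f\ge c_0R^2/Q^2$, where $c_0>0$ is absolute. Taking $f_1=\dots=f_m=f$ gives $Q=\Omega(R/\sqrt\varepsilon)$.
\end{proof}

Finally, we show that the restriction $\alpha>0$ in Theorem~\ref{main} is necessary. For nonsmooth $f_i$, let the oracle return all values and subdifferentials, and let $M_0(\lambda)$ be the diameter of $\bigcup_z\partial f_\lambda(z)$. For one objective, $O(N)$ calls give accuracy $M_0R/\sqrt N$ \cite{Nes15}.

\begin{theorem}\label{nonsmooth}
Let $K,N\ge1$ be integers, $m\ge10^5K4^KN^2$ and $n=m+3KN$. For every method that makes fewer than $KN$ oracle calls, there are convex Lipschitz functions $f_1,\dots,f_m$, with $g=0$, such that its output $x$ either violates $F(x)\le F(x_0)$ or satisfies
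\[
F_\lambda(x)-\min_XF_\lambda>\frac{M_0(\lambda)R}{150\sqrt N}\qquad\text{for every }\lambda\in\Delta^m .
\]
In particular, for large $N$ and $m\ge N^3$, this accuracy requires $\Omega(N\log m)$ calls.
\end{theorem}

\begin{proof}
Let $R=1$, $\beta=1/(24\sqrt N)$ and $\theta=\sqrt{2KN/m}$. Then $\theta\le2^{-K-3}\beta$, and so $\theta\sqrt K\le\beta/2$. Regard the output as query number $KN$, and divide the queries into $K$ consecutive blocks of length $N$.

Before block $k$, let $\Pi_k$ project onto the span of the earlier queries. As above, choose a new index $i_k\le m$ with $\|\Pi_ke_{i_k}\|\le\theta$. When the $t$th query of the block is announced, choose a unit vector $u_{k,t}$ orthogonal to $e_1,\dots,e_m$, to all queries so far, and to all earlier vectors $u$. At the end of the block, choose $u_{k,N+1},\dots,u_{k,2N}$ in the same way. Define $\varphi_0(z)=\beta\|z\|$, $\varphi_k(z)=\frac1N\sum_{t=N+1}^{2N}\ip{u_{k,t}}z$ and
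\[
f_{i_k}(z)=\max\Big\{-z^{(i_k)},\ -\ip{\Pi_ke_{i_k}}z+\tfrac12\varphi_{k-1}(z)-\min_{1\le t\le2N}\Big(\ip{u_{k,t}}z+\frac{t\theta}{2N}\Big)\Big\}.
\]
For all other $i$, let $f_i(z)=-z^{(i)}$. Then $F(0)=0$.

At a query made before block $k$, the second entry of the maximum equals $-z^{(i_k)}-\theta/(2N)$, so it is inactive nearby. Near the $t$th query of block $k$, the terms of the minimum with index above $t$ are inactive. The answers therefore do not depend on later choices.

Suppose that $F(x)\le0$. Then $\ip{u_{k,t}}x\ge\frac12\varphi_{k-1}(x)-2\theta$ for all $k$ and $t$, and hence $\varphi_k(x)\ge\frac12\varphi_{k-1}(x)-2\theta$. It follows that
\[
0=\varphi_K(x)\ge2^{-K}\beta\|x\|-4\theta,
\]
so $\|x\|\le1/2$.

Fix $\lambda\in\Delta^m$ and put $\sigma=(\sum_k\lambda_{i_k}^2)^{1/2}$. If $\sigma=0$, then $F_\lambda$ is linear and nonconstant, $M_0(\lambda)=0$, and the claim holds because $x$ is interior. Otherwise put $\omega_k=\lambda_{i_k}/\sigma$, $d_0=\beta$ and $d_k=\frac12d_{k-1}+\beta\omega_k+\theta$. The triangle inequality gives $\|(d_1,\dots,d_K)\|\le3\beta+2\theta\sqrt K\le4\beta$. Hence
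\[
z=x+\frac14\sum_k\omega_ke_{i_k}+\sum_kd_k\sum_{t=1}^{2N}u_{k,t}
\]
satisfies $\|z-x\|\le\frac14+4\beta\sqrt{2N}\le\frac12$, and $z\in X$.

In passing from $x$ to $z$, the first entry of $f_{i_k}$ decreases by $\omega_k/4\ge\beta\omega_k$. The second decreases by at least $d_k-\frac12d_{k-1}-\theta=\beta\omega_k$. The other objectives do not change. Thus $F_\lambda(x)-F_\lambda(z)\ge\beta\sigma$.

By the orthogonality relations, every subgradient of $\sum_k\lambda_{i_k}f_{i_k}$ has norm at most
\[
\sigma+\theta\sqrt K\sigma+\tfrac12(1+\beta)\sigma+\sigma\le3\sigma .
\]
The four terms come from the vectors $e_{i_k}$, $\Pi_ke_{i_k}$, the subgradients of $\varphi_{k-1}$, and the $u_{k,t}$. The rest of $f_\lambda$ is linear, so $M_0(\lambda)\le6\sigma$. Since $\beta\sigma>6\sigma/(150\sqrt N)$, the proof is complete.
\end{proof}

\section{Conclusion}\label{concl}

For smooth convex composite problems with unknown constants, improving all objectives to approximate weak Pareto optimality costs as many oracle calls as minimizing one weighted sum, up to a constant factor and an additive $\Theta(\log\log m)$. The rate depends only on the curvature of that weighted sum. For nonsmooth objectives, no such additive bound is possible.

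These results concern oracle complexity. The weight $\lambda$ is determined by the run and cannot be prescribed. Our subproblems have $m$ level constraints and may be more expensive than those of \cite{TFY,HCT}, and we have not tested the method numerically. We leave open the analysis of inexact subproblem solutions and an upper bound matching Theorem~\ref{nonsmooth}.

\end{document}
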